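# Global Convergence of Complex-Valued Block Coordinate Descent for Additive Continuous-time System Identification with White Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block coordinate descent fits an additive model one submodel at a time. Its known consistency result relies on a non-singularity condition that can fail when estimated poles collide. This paper proves global convergence for a lightly regularized version of the method, with exact block minimization over complex poles and residues. The input is white. The system is stable and strictly proper, has known order, and has simple poles below the Nyquist frequency. For almost every such system and all sufficiently large sample sizes, the iterates converge from almost every initial value to the global minimizer of the cost, which is a consistent estimate. A preliminary pass on a randomly filtered output extends the result to every such system. No minimum pole separation, minimum signal-to-noise ratio or over-parametrization is required. With real first-order blocks, the method converges to a wrong model for an open set of systems and initial values.

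## I. Introduction

Flexible structures and diffusion processes are naturally described by sums of low-order transfer functions. This suggests estimating each term with the others held fixed, and repeating. The idea was developed for continuous-time multi-input models in [2], and for additive single-input single-output (SISO) models in [3], where it is formulated as block coordinate descent.

González, Classens, Rojas, Welsh and Oomen [1] gave a statistical analysis of this method. In the additive SISO case, they show that the asymptotic error of a limit point lies in the kernel of a matrix $\boldsymbol\Phi$, which is non-singular for generic system and model denominators [1, Lemma 4.3 and Theorem 4.4]. However, the model denominators are selected by the algorithm and need not be generic. For example, $\boldsymbol\Phi$ is singular if two submodels of equal structure have the same denominator. The question of whether the method finds the system from an uninformed initial guess therefore remains.

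Related results do not settle it. For unfactored models with full numerator and white input, the asymptotic output error cost has no false local minima [4]. Nayeri and Jenkins [5] observed that parallel realizations add stationary points where sections coincide, and argued that these are saddle points. Parallel filters with complex sections appear in [6]. A convergence theorem must also handle noisy finite records, poles that drift toward instability, and poles that merge while their residues diverge, as happens in tensor approximation [7]. The guarantees for gradient descent in [8] need a positivity condition on the denominator or an over-parametrized model. Multi-step least squares [9] and convex pole dictionaries [10] replace or initialize the non-convex search, and do not describe its global behavior.

To our knowledge, the theorem below is the first global convergence guarantee for block coordinate descent on additive SISO models of exact order with arbitrarily close poles. Throughout, the input is white and the system satisfies Assumption 2.1. The contributions are as follows.

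- **C1.** We consider the output error cost in complex pole–residue coordinates, with a vanishing ridge penalty and a stability barrier. For almost every system and all large sample sizes, every stationary point other than the global minimizers is a strict saddle (Theorem 4.5).
- **C2.** For these systems and sample sizes, proximal block coordinate descent converges to a global minimizer from almost every initial value. A randomized two-pass version does so for every system (Theorem 4.6). The estimate is consistent. Under white Gaussian noise it is asymptotically efficient in the class of models with full numerators (Corollary 4.1).
- **C3.** With real first-order blocks, the method is inconsistent on an open set of systems and initial values, with or without regularization (Theorem 5.1). Generic consistency in [1] therefore cannot be read as consistency for almost every system and initial value.

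Sections II and III describe the setup and the algorithm. Section IV proves C1 and C2, Section V proves C3, and Section VI concludes.

*Notation:* $\mathbb D$ is the open unit disc. For a signal $x$, $\|x\|_N^2=\frac1N\sum_{k=1}^N|x_k|^2$. For a stable, strictly proper $G(z)=\sum_{\tau\ge0}G[\tau]z^{-\tau-1}$, we write
$$(Gu)_k=\sum_{\tau\ge 0} G[\tau]u_{k-1-\tau},\qquad \|G\|_2^2=\sum_{\tau\ge 0}|G[\tau]|^2,\qquad G^\sharp(z)=\sum_{\tau\ge 0}\overline{G[\tau]}z^\tau .$$
The sum of the residues of $G\phi$ at the poles of $G$ is denoted $[G,\phi]$, so that $[G,G^\sharp]=\|G\|_2^2$. For a polynomial $P$ of nominal degree $d$, $\tilde P(z)=z^d\overline{P(1/\bar z)}$, and $\bar P$ has the conjugate coefficients. Denominators in $z$ are monic and numerators have nominal degree one less, so $(B/A)^\sharp=\tilde B/\tilde A$. Gradients, Hessians and dimensions refer to real coordinates. The letters $c$ and $C$ without subscripts denote positive constants that may change between occurrences.

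## II. Additive SISO system setup

Consider the continuous-time system
$$G^*(p)=\sum_{i=1}^K G_i^*(p)=\sum_{j=1}^n\frac{\varrho_j^*}{p-p_j^*},$$
where $G_i^*$ is real, strictly proper and of order $n_i$, and $n=\sum_i n_i$.

**Assumption 2.1 (System).** The order $n$ is known. The poles $p_j^*$ are distinct and the residues $\varrho_j^*$ are nonzero. Moreover, $\operatorname{Re}p_j^*<0$ and $|\operatorname{Im}p_j^*|<\pi/h$, where $h$ is the sampling period.

The input is applied through a zero-order hold, and all signals vanish for $k\le0$. The sampled output is then $y_k=(Fu)_k+v_k$, where $v$ is noise and
$$F(z)=\frac{B_F(z)}{A_F(z)}=\sum_{j=1}^n\frac{c_j^*}{z-a_j^*},\qquad a_j^*=e^{p_j^*h},\qquad c_j^*=\varrho_j^*\frac{a_j^*-1}{p_j^*}. \tag{1}$$
The $a_j^*$ are distinct nonzero points of $\mathbb D$, and the principal logarithm inverts (1).

Let $\boldsymbol\theta^*\in\mathbb R^{2n}$ contain the coefficients of the $G_i^*$, with numerators of nominal degree $n_i-1$. The phrase "almost every system" refers to Lebesgue measure on $\boldsymbol\theta^*$. Under Assumption 2.1, the map $\boldsymbol\theta^*\mapsto(A_F,B_F)$ is a local diffeomorphism.

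**Assumption 2.2 (White input).** The signals $u$ and $v$ are real, $\|v\|_N$ is bounded, and for some $\kappa\in(0,1)$,
$$\max_{|\tau|,|\tau'|\le N^\kappa}\left(\Big|\frac1N\sum_{k=1}^Nu_{k-\tau}u_{k-\tau'}-\delta_{\tau\tau'}\Big|+\Big|\frac1N\sum_{k=1}^Nu_{k-\tau}v_{k-\tau'}\Big|\right)=O(N^{-\kappa}).$$

Assumption 2.2 holds almost surely if $u$ is i.i.d. with zero mean, unit variance and finite eighth moment, and $v$ is independent of $u$ and stationary with finite fourth moment. Indeed, each average has a centered fourth moment of order $N^{-2}$, so Markov's inequality and the Borel–Cantelli lemma apply for $\kappa<1/6$. The noise may be colored and of any variance. Both assumptions are in force from now on.

## III. Block coordinate descent with complex poles and residues

The parameter vector $\boldsymbol\beta=(c_j,a_j)_{j=1}^n$ consists of $n$ complex *modes*, with no conjugacy constraint. Define
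$$G_{\boldsymbol\beta}(z)=\sum_{j=1}^n\frac{c_j}{z-a_j}=\frac{B_{\boldsymbol\beta}(z)}{A_{\boldsymbol\beta}(z)},\qquad A_{\boldsymbol\beta}(z)=\prod_{j=1}^n(z-a_j),\qquad J_N(G)=\|y-Gu\|_N^2 .$$
For $N\ge 8$, choose
$$0<\lambda_N\le \frac1N,\qquad r_N=1-\frac2{\log N},\qquad R_N=\frac{1+r_N}2 .$$
On $\mathcal D=\{\boldsymbol\beta:|a_j|<R_N\text{ for all }j\}$, the cost is
$$V(\boldsymbol\beta)=J_N(G_{\boldsymbol\beta})+\lambda_N\sum_{j=1}^n|c_j|^2+\sum_{j=1}^n\psi(|a_j|^2),\qquad \psi(t)=\frac{\max(t-r_N^2,0)^3}{R_N^2-t}. \tag{2}$$
These choices use no information about the system other than $n$. The function $V$ is $C^2$ and semialgebraic, has compact sublevel sets, and is invariant under relabeling of the modes.

Partition the modes in any way into blocks $\boldsymbol\beta_1,\dots,\boldsymbol\beta_{K'}$, and fix any $\mu>0$.

> **Algorithm 1.** Choose $\boldsymbol\beta^1\in\mathcal D$. For $l=1,2,\dots$ and $i=1,\dots,K'$, select
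> $$\boldsymbol\beta_i^{l+1}\in\arg\min_{\boldsymbol\beta_i}\ V(\boldsymbol\beta_1^{l+1},\dots,\boldsymbol\beta_{i-1}^{l+1},\boldsymbol\beta_i,\boldsymbol\beta_{i+1}^l,\dots,\boldsymbol\beta_{K'}^l)+\frac\mu2\|\boldsymbol\beta_i-\boldsymbol\beta_i^l\|^2 .$$

Ties may be broken arbitrarily. With one mode per block, the residue can be eliminated in closed form, and each update is a search over a disc.

We also consider a *two-pass version*, which uses a polynomial $\Gamma(z)=\sum_{i=0}^{n-1}\gamma_iz^i$ with complex coefficients.

1. Run Algorithm 1 with $y_k$ replaced by $\sum_i\gamma_iy_{k+i}$. This uses $n-1$ additional samples.
2. In the limit point, replace each $c_j$ by $c_j/\Gamma(a_j)$. Run Algorithm 1 from this point on the original data.

A *second-order point* is a stationary point with positive semidefinite Hessian. Any other stationary point is a *strict saddle*. The following lemma adapts the convergence argument of [11] and the saddle-avoidance arguments of [12], [13].

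**Lemma 3.1.** Every sequence generated by Algorithm 1 converges to a stationary point of $V$. The convergence is R-linear if the Hessian at the limit is positive definite. For almost every $\boldsymbol\beta^1$, every generated sequence converges to a second-order point.

*Proof.* The updates, their optimality conditions and the compactness of the sublevel sets give
$$V(\boldsymbol\beta^{l})-V(\boldsymbol\beta^{l+1})\ge\tfrac\mu2\|\boldsymbol\beta^{l+1}-\boldsymbol\beta^l\|^2,\qquad \|\nabla V(\boldsymbol\beta^{l+1})\|\le C\|\boldsymbol\beta^{l+1}-\boldsymbol\beta^l\|.$$
For a semialgebraic cost, a sequence in a compact sublevel set that satisfies these inequalities converges to a stationary point $\boldsymbol\beta^\infty$ [11, Theorem 2.9]. If the Hessian there is positive definite, then $\|\nabla V\|^2\ge c\,(V-V(\boldsymbol\beta^\infty))$ nearby, and the same inequalities give a linear rate.

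Let $P_i$ be the projector onto block $i$, and put $\Psi_i=\mathrm{id}+\mu^{-1}P_i\nabla V$. The optimality conditions state that $\boldsymbol\beta^l=\Psi(\boldsymbol\beta^{l+1})$, where $\Psi=\Psi_1\circ\dots\circ\Psi_{K'}$ is $C^1$ on its open domain.

Suppose that a strict saddle with Hessian $\mathbf H$ is the limit of a generated sequence. Second-order optimality of the updates gives $\mathbf H_{ii}+\mu I\succeq0$. Let $L$ be the derivative of $\Psi$ at this point, and let $q(x)=\frac12x^\top \mathbf Hx$. For $d=\mu^{-1}P_i\mathbf Hx$,
$$q(x+d)=q(x)+\mu\|d\|^2+\tfrac12d^\top \mathbf Hd\ge q(x)+\tfrac\mu2\|d\|^2.$$
Summing over the blocks gives $q(Lx)\ge q(x)+\frac\mu2\|Lx-x\|^2$. We also have $\|\mathbf Hx\|\le C\|Lx-x\|$ and $|q(x)|\le C\|\mathbf Hx\|^2$. Hence $q(Lx)\ge q(x)+c|q(x)|$ for some $c\in(0,1)$.

If all eigenvalues of $L$ had modulus at least one, $L^{-k}x$ would grow at most polynomially. But for $q(x)<0$, the last inequality makes $|q(L^{-k}x)|$ grow exponentially. Thus $L$ has an eigenvalue in $\mathbb D$.

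Split the space into $L$-invariant subspaces $E'\oplus E''$, where $E'\neq\{0\}$ corresponds to the eigenvalues in $\mathbb D$. Choose norms with $\|Lx\|\le\sigma'\|x\|$ on $E'$ and $\|Lx\|\ge\sigma''\|x\|$ on $E''$, where $\sigma'<\sigma''<1$. Use their maximum on the sum. Take an open ball around the saddle on which $\Psi-L$ has Lipschitz constant $\epsilon<(\sigma''-\sigma')/2$.

Let $d_l=d_l'+d_l''$ be the difference of two generated sequences that remain in this ball. If $\|d''_{l+1}\|\ge\|d'_{l+1}\|$, then
$$\|d''_l\|\ge(\sigma''-\epsilon)\|d_{l+1}\|\ge(\sigma'+\epsilon)\|d_{l+1}\|\ge\|d'_l\|.$$
Therefore $\|d_1'\|>\|d_1''\|$ would imply $\|d_l'\|>\|d_l''\|$ for every $l$. This would give $\|d_l\|\le(\sigma'+\epsilon)\|d_{l+1}\|$ for every $l$, contradicting boundedness. The starting points of such sequences thus lie on a Lipschitz graph over a subset of $E''$, which is a null set.

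Countably many such balls cover all strict saddles that occur as limits. The exceptional initial values lie in the images of the corresponding null sets under iterates of $\Psi$, and these images are null. ∎

## IV. Statistical Analysis

By Lemma 3.1, it remains to find the second-order points of $V$. We first approximate the cost and identify a generic property of the system. We then exclude poles near the unit circle and colliding poles.

The first pass of the two-pass version is treated at the same time. For that pass, in Sections IV-A to IV-D, $y$ denotes the filtered output and $F$ denotes
$$\sum_{j=1}^n\frac{c_j^*\,\Gamma(a_j^*)}{z-a_j^*}, \tag{3}$$
where we require $\Gamma(a_j^*)\ne0$ for all $j$. In either case, $\boldsymbol\beta^*$ lists the modes of $F$.

### A. The cost for large sample sizes

Define the polynomial
$$\phi_{N,G}(z)=\sum_{\tau\ge0}z^\tau\,\frac1N\sum_{k=1}^Nu_{k-1-\tau}\overline{(y-Gu)_k}.$$
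Expanding the square gives
$$J_N(G+H)=J_N(G)-2\operatorname{Re}[H,\phi_{N,G}]+\|Hu\|_N^2. \tag{4}$$
With $G=G_{\boldsymbol\beta}$, the stationarity conditions for $V$ are therefore
$$\phi_{N,G}(a_j)=\lambda_N\bar c_j,\qquad c_j\phi_{N,G}'(a_j)=\psi'(|a_j|^2)\,\bar a_j,\qquad j=1,\dots,n. \tag{5}$$

**Lemma 4.1.** Fix $d$, and put $\rho_N=(1+R_N)/2$ and $C_N=\|y\|_N^2-\|F\|_2^2$. For all large $N$, every strictly proper $G$ of order at most $d$ with poles in $|z|\le R_N$ satisfies
$$\big|\|Gu\|_N^2-\|G\|_2^2\big|\le N^{-\kappa/2}\|G\|_2^2, \tag{6}$$
$$\big|J_N(G)-C_N-\|F-G\|_2^2\big|\le N^{-\kappa/2}(1+\|G\|_2^2), \tag{7}$$
$$\max_{|z|\le\rho_N}\big|\phi_{N,G}(z)-(F-G)^\sharp(z)\big|\le N^{-\kappa/2}(1+\|G\|_2). \tag{8}$$

*Proof.* The averages $\frac1N\sum_ku_{k-1-\tau}u_{k-1-\tau'}$ and $\frac1N\sum_ku_{k-1-\tau}y_k$ are uniformly bounded for $\tau,\tau'\ge0$. By Assumption 2.2 and the exponential decay of the impulse response, they equal $\delta_{\tau\tau'}+O(N^{-\kappa})$ and $F[\tau]+O(N^{-\kappa})$, uniformly for $\tau,\tau'\le N^\kappa-1$. For the filtered output, the second limit is $\sum_i\gamma_i\sum_jc_j^*(a_j^*)^{\tau+i}$, which is the impulse response of (3).

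If $G=B/A$, the coefficients of $B$ are bounded by $2^d\|G\|_2$. Cauchy's estimate on $|z|=\rho_N$ gives $|G[\tau]|\le C(\log N)^d\rho_N^\tau\|G\|_2$.

Expand the left sides of (6)–(8) as sums over the lags. Apart from the displayed factors involving $\|G\|_2$, the lags up to $N^\kappa-1$ contribute at most $N^{-\kappa}$ times a power of $\log N$. The remaining lags contribute less than any negative power of $N$. ∎

By (4), (6) and (8), $V-C_N$ converges to $\|F-G_{\boldsymbol\beta}\|_2^2$ in $C^2$ on compact sets of parameters with poles in $\mathbb D$.

**Lemma 4.2.** There is a ball around $\boldsymbol\beta^*$ on which, for all large $N$, $V$ is uniformly strongly convex and has exactly one stationary point $\hat{\boldsymbol\beta}_N$. This point tends to $\boldsymbol\beta^*$.

Any sequence with $V(\boldsymbol\beta_N)\le V(\boldsymbol\beta^*)+o(1)$ tends to $\boldsymbol\beta^*$ after relabeling. In particular, for large $N$ the global minimizers of $V$ are the relabelings of $\hat{\boldsymbol\beta}_N$.

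*Proof.* The Hessian of the limiting cost at $\boldsymbol\beta^*$ is twice the Gram form of the functions $(z-a_j^*)^{-1}$ and nonzero multiples of $(z-a_j^*)^{-2}$. These functions are linearly independent. The first two claims follow from the $C^2$ convergence.

For the third claim, (7) gives $\|F-G_{\boldsymbol\beta_N}\|_2\to0$. The polynomials $(A_{\boldsymbol\beta_N},B_{\boldsymbol\beta_N})$ are then bounded, and any limit $(A,B)$ satisfies $BA_F=B_FA$. Since $A_F$ and $B_F$ are coprime, $(A,B)=(A_F,B_F)$. The zeros of $A_F$ are simple, so the poles and residues converge after relabeling. ∎

We also record a bound at stationary points. Multiplying the first equation in (5) by $c_j$ and summing yields
$$\|G_{\boldsymbol\beta}u\|_N^2+\lambda_N\sum_j|c_j|^2\le\|G_{\boldsymbol\beta}u\|_N\|y\|_N.$$
Together with (6), this gives a constant $C_0$ such that, for large $N$, every stationary point satisfies
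$$\|G_{\boldsymbol\beta}\|_2\le C_0,\qquad \|B_{\boldsymbol\beta}\|\le C_0,\qquad |\phi_{N,G_{\boldsymbol\beta}}(a_j)|\le C_0\sqrt{\lambda_N}. \tag{9}$$
The norm of a polynomial is the Euclidean norm of its coefficients. The residues themselves need not stay bounded as $N$ grows.

### B. Regular systems

Let $G=B/A$ be stable, and suppose that $\phi=(F-G)^\sharp$ vanishes at the zeros of $A$, counted with multiplicity. Then
$$\tilde B_F\tilde A-\tilde B\tilde A_F=AQ,\qquad \phi=\frac{AQ}{\tilde A\tilde A_F},\qquad \deg Q\le n-1. \tag{10}$$
This factorization is classical in rational approximation [14], [15].

Call $(A,B,Q)$ a *critical triple* for $F$ if these complex polynomials satisfy the following conditions:

- $A$ is monic of degree at most $n$, its zeros lie in $\mathbb D$, and $\deg B<\deg A$;
- (10) holds with $Q\ne0$;
- every zero of $A$ is a zero of $Q$, multiplicities being ignored.

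Coprimeness is not required, and $A=1$, $B=0$ is allowed. Call $F$ *regular* if, in every critical triple, the zeros of $Q$ are simple and none lies on the unit circle. Regularity is a property of $F$ alone.

**Lemma 4.3.**

(a) Almost every system has a regular $F$.

(b) For every system, (3) is regular for almost every $\Gamma$.

*Proof.* We count dimensions of semialgebraic sets [16, Section 2.8]. Consider a critical triple in which $Q$ has a multiple or unimodular zero. Such polynomials $Q$ form a set of dimension at most $2n-1$, and each admits finitely many $A$. We use two observations.

First, fix $(A,Q,A_F)$. By (10), two solutions differ by polynomials with $\Delta B_F/A_F=\Delta B/A$. Thus $F$ is determined except for its residues at common zeros of $A$ and $A_F$.

Second, if a monic $D$ divides both $A$ and $A_F$, then $D\tilde D$ divides $Q$. Indeed, each zero $\alpha$ of $D$ is simple, nonzero and a zero of $Q$, and evaluating (10) at $1/\bar\alpha$ gives $Q(1/\bar\alpha)=0$.

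*Part (b).* Fix $A_F$, and let $D=\gcd(A,A_F)$ have degree $k$. If $k=0$, the possible complex numerators $B_F$ have dimension at most $2n-1$. If $k\ge1$, there are finitely many $D$, and the dimension is at most $2(n-2k)+2k<2n$. The map from $\Gamma$ to the numerator of (3) is a linear isomorphism of $\mathbb C^n$, which proves (b).

*Part (a).* Now $A_F$ and $B_F$ are real. Let $D=\gcd(A,\bar A,A_F)$, a real polynomial of degree $k$. Given $(A,Q,A_F)$, the numerator $B_F$ has at most $k$ free real parameters. Put $T=AQ\,\overline{\tilde A}$. Eliminating $\tilde B_F$ between (10) and its conjugate shows that $\tilde A_F$ divides $T-\bar T$.

Suppose $T\ne\bar T$. Then $(A,Q)$ leaves finitely many choices of $A_F$. For $k=0$, the pairs $(A_F,B_F)$ have dimension at most $2n-1$. For $k\ge1$, counting $D$, $Q/(D\tilde D)$ and the free residues gives at most $k+2(n-2k)+k<2n$.

Suppose instead $T=\bar T$. Let $Z'$ be the set of zeros of $Q$ in the closed unit disc. These are exactly the zeros of $T$ in that disc, so $Z'$ is closed under conjugation. Let $Z$ consist of $Z'$ and all other zeros of $Q$ whose reciprocals are not in $Z'$. Every zero of $\overline{\tilde A}$ has its reciprocal in $Z'$, so $Z$ is also closed under conjugation.

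The set $Z$ determines $A$ and the monic multiple of $Q$ up to finitely many choices. Since $T$ is real, the leading coefficient of $Q$ adds one real parameter. A conjugation-invariant set of $\zeta$ points has $\zeta$ real parameters, and at most $\zeta-1$ if it contains a unimodular point.

If $k=0$, the multiple or unimodular zero of $Q$ leaves at most $n-2$ parameters for $Z$. Including $A_F$, the total is at most $n+(n-2)+1<2n$.

If $k\ge1$, the $k$ zeros of $\tilde D$ are zeros of $Q$ outside $Z$, and the $k$ zeros of $D$ are points of $Z$ fixed by $A_F$. The total is at most $n+(n-1-2k)+1+k<2n$.

In all cases the non-regular pairs $(A_F,B_F)$ form a null set in $\mathbb R^{2n}$. ∎

### C. Stationary poles stay away from the unit circle

The next lemma is related to the boundary behavior of the gradient in unfactored rational approximation [15]. Here it must hold for noisy data and unbounded residues.

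**Lemma 4.4.** If $F$ is regular, there is $r_0<1$ such that, for all large $N$, every stationary point of $V$ has $\max_j|a_j|<r_0$.

*Proof.* Let $\max_j|a_j^*|<r<1$. Call $\boldsymbol\beta$ an *$\epsilon$-solution at radius $r$* if $|a_j|\le(1+r)/2$ for all $j$, $\|B_{\boldsymbol\beta}\|\le C_0$, and the following holds. There is a polynomial $e$ with $\deg e<2n$ and $\|e\|\le\epsilon$ such that $\phi_e=(F-G_{\boldsymbol\beta})^\sharp+e$ satisfies, for every $j$,
$$|\phi_e(a_j)|\le\epsilon,\qquad c_ja_j\phi_e'(a_j)\in[0,\infty),\qquad c_j\phi_e'(a_j)=0\ \text{ if }|a_j|<r. \tag{11}$$

*Step 1: limits at fixed $r$.* Take a sequence of $\epsilon$-solutions with $\epsilon\to0$. Along a subsequence, $a_j\to w_j$ and $G_{\boldsymbol\beta}\to G$ locally uniformly away from the $w_j$. Write $G=B/A$ in lowest terms. Also, $\phi_e\to\phi=(F-G)^\sharp$ uniformly on $\mathbb D$.

We claim that (10) holds, and that each $w\in\{w_1,\dots,w_n\}$ satisfies either $Q(w)=0$ or
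$$|w|\ge r\quad\text{and}\quad\Theta_Q(w):=\frac{wQ(w)\tilde Q(w)}{A_F(w)\tilde A_F(w)}\in(-\infty,0]. \tag{12}$$
Here $Q$ has nominal degree $n-1$.

The claim is trivial if $\phi=0$. Otherwise, let $d\ge0$ be the pole order of $G$ at $w$, and let $\nu$ be the order of the zero of $\phi$ at $w$. By (11), $\nu\ge1$. For any polynomial $f$, integration around $w$ gives
$$\operatorname{Res}_w(zG\phi'f)=\lim\sum_{j:\,w_j=w}c_ja_j\phi_e'(a_j)f(a_j).$$
The weights multiplying $f(a_j)$ are nonnegative. Taking $f=1$ shows that their sum converges to some $\omega\ge0$. The limit is therefore $\omega f(w)$, so $zG\phi'$ has at most a simple pole at $w$, with residue $\omega$.

If $|w|\ge r$, it follows that $\nu\ge d$. If $|w|<r$, the same integration with the last condition in (11) shows that $G\phi'$ has no pole at $w$, so $\nu\ge d+1$. Hence (10) holds, and $Q(w)=0$ unless $|w|\ge r$ and $\nu=d\ge1$.

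In that remaining case, $\omega=d\,w\,(G\phi)(w)$. Reflecting (10) gives $B_FA-BA_F=\tilde A\tilde Q$, and so $B(w)=-\tilde A(w)\tilde Q(w)/A_F(w)$. Substitution in $G\phi=BQ/(\tilde A\tilde A_F)$ yields $\omega=-d\,\Theta_Q(w)$. This proves (12).

*Step 2: letting $r\to1$.* We show that there is $r_0<1$ such that, for all $r\in[r_0,1)$, every limit in Step 1 has $\max_j|w_j|<r_0$.

Otherwise there are radii $r^{(k)}\to1$ and limits $(A_k,B_k,Q_k)$ with one of their points $w^{(k)}$ tending to a unimodular $\zeta$. These polynomials are bounded, because division by a monic polynomial with zeros in $\mathbb D$ preserves boundedness at bounded degree. Pass to a subsequence along which $\deg A_k$ is constant and the polynomials converge to $(A,B,Q)$.

On the unit circle, $\Theta_Q=|Q/A_F|^2$. Since $\Theta_{Q_k}(w^{(k)})\le0$, we obtain $Q(\zeta)=0$.

Factor $A=A_{\rm in}A_{\rm on}$ according to whether the zeros are inside or on the unit circle. At least one of the $n$ points $w_j$ tends to the circle, so $\deg A_{\rm in}\le n-1$. Each zero of $A_{\rm in}$ is a limit of zeros of $A_k$ of modulus less than $r^{(k)}$. By Step 1, it is a zero of $Q$.

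The polynomial $\tilde A_{\rm on}$ is a unimodular multiple of $A_{\rm on}$ and is coprime to $\tilde A_F$. By (10), it divides $\tilde B$. Cancelling it gives
$$\tilde B_F\tilde A_{\rm in}-\tilde B_{\rm in}\tilde A_F=A_{\rm in}Q_{\rm in},$$
where $\deg B_{\rm in}<\deg A_{\rm in}$ and $Q_{\rm in}$ is a unimodular multiple of $Q$. If $Q=0$, then $F$ has order less than $n$, which is false. Thus $(A_{\rm in},B_{\rm in},Q_{\rm in})$ is a critical triple with $Q_{\rm in}(\zeta)=0$. This contradicts regularity.

*Step 3: a polynomial margin.* For $r\in[r_0,1)$, let $\epsilon(r)$ be the infimum of those $\epsilon\le1$ that admit an $\epsilon$-solution with $\max_j|a_j|\ge r_0$. Set $\epsilon(r)=1$ if there are none.

By Step 2, $\epsilon(r)>0$. By the Tarski–Seidenberg theorem, $\epsilon(\cdot)$ is semialgebraic. Semialgebraic functions of one variable grow at most polynomially [16, Section 2.6]. Hence $\epsilon(r)\ge(1-r)^M$ for some $M$ and all $r$ close to one.

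*Step 4: stationary points.* Let $\boldsymbol\beta$ be stationary, and put $e_N=\phi_{N,G_{\boldsymbol\beta}}-(F-G_{\boldsymbol\beta})^\sharp$. The Hermite interpolant
$$e(w)=\frac1{2\pi \mathrm i}\oint_{|z|=\rho_N}\frac{A_{\boldsymbol\beta}(z)^2-A_{\boldsymbol\beta}(w)^2}{z-w}\,\frac{e_N(z)}{A_{\boldsymbol\beta}(z)^2}\,dz$$
has degree less than $2n$, and matches $e_N$ and $e_N'$ at every $a_j$. By (8) and (9), $\|e\|\le C(\log N)^{2n}N^{-\kappa/2}$.

By (5) and (9), $\boldsymbol\beta$ is therefore an $N^{-\kappa/3}$-solution at radius $r_N$ for large $N$. Eventually $N^{-\kappa/3}<(2/\log N)^M\le\epsilon(r_N)$, which proves the lemma. ∎

### D. Pole collisions are saddle points

We can now determine all second-order points. The proof shows that a false one would contain a shrinking cluster of poles, and that rotating this cluster in the complex plane lowers the cost.

**Theorem 4.5.** Suppose that Assumptions 2.1 and 2.2 hold and that $F$ is regular. For all sufficiently large $N$, the second-order points of $V$ are exactly the $n!$ relabelings of the global minimizer $\hat{\boldsymbol\beta}_N$.

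*Proof.* By Lemma 4.2, it suffices to show that any sequence of second-order points, with $N\to\infty$, has a subsequence tending to a relabeling of $\boldsymbol\beta^*$. We pass to subsequences freely and omit the index $N$ on the modes. Write $G_N$ for the model and $\phi_N=\phi_{N,G_N}$.

By Lemma 4.4 and (9), we may assume that $a_j\to w_j$ with $|w_j|\le r_0$, and that $G_N\to G$ locally uniformly away from these points. Write $G=B/A$ in lowest terms. Fix $\rho\in(r_0,1)$. By (8), $\phi_N\to\phi=(F-G)^\sharp$ uniformly on $|z|\le\rho$. For large $N$, the barrier vanishes on this disc. By (9), $\phi(w_j)=0$ for every $j$.

If $G=F$, the modes converge as in Lemma 4.2. Assume from now on that $\phi\ne0$. We derive a contradiction.

*Step 1: two necessary conditions.* We have
$$\phi_N'(a_j)=0\quad\text{for all }j. \tag{13}$$
For $c_j\ne0$ this follows from (5). For $c_j=0$, (5) gives $\phi_N(a_j)=0$. Replace this mode by $(t,\,a_j+t\eta)$, with $t$ real and $\eta$ complex. By (4), the cost changes by
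$$t^2\big(C-2\operatorname{Re}(\eta\,\phi_N'(a_j))\big)+O(t^3),$$
where $C$ does not depend on $\eta$. The coefficient of $t^2$ is nonnegative for every $\eta$, which proves (13).

Next, suppose that $a_j=a_k$ with $j\ne k$. Then $c_j=c_k$ by (5). Moving these poles to $a_j\pm t\eta$ changes the cost by $-2t^2\operatorname{Re}(c_j\eta^2\phi_N''(a_j))+O(t^3)$. Since $\eta$ is an arbitrary complex number,
$$a_j=a_k,\ j\ne k\quad\Longrightarrow\quad c_j\phi_N''(a_j)=0. \tag{14}$$

*Step 2: structure of a cluster.* Fix a limit point $w$, and let $I=\{j:w_j=w\}$. Let $m$ be the number of distinct values among the $a_j$, $j\in I$, which we may assume constant. By (13) and Hurwitz's theorem, $\phi'$ vanishes at $w$ to order at least $m$. Thus $\phi$ vanishes there to order $\nu\ge m+1$.

The pole order $d$ of $G$ at $w$ is at most the number of these distinct values that carry a nonzero residue. In particular, $d\le m<\nu$. This holds at every limit point. Consequently (10) defines a critical triple, and $Q$ vanishes at every $w_j$.

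By regularity, $\nu\le d+1$. Hence
$$d=m,\qquad \nu=m+1. \tag{15}$$
It follows that, for large $N$, all residues in the cluster are nonzero and the $m$ zeros of $\phi_N'$ near $w$ are simple. By (14), the poles in the cluster are distinct, so $m=|I|$.

The polynomial $Q$ has at most $n-1$ zeros. Therefore some cluster has $m\ge2$. Fix such a cluster, and define
$$a_0=\frac1m\sum_{j\in I}a_j,\qquad \delta_j=a_j-a_0,\qquad \delta=\max_{j\in I}|\delta_j|,\qquad \Pi=\lambda_N\sum_{j\in I}|c_j|^2 .$$
Then $\delta>0$ and $\delta\to0$. Write
$$\sum_{j\in I}\frac{c_j}{z-a_j}=\frac{P_N(z)}{\prod_{j\in I}(z-a_j)},\qquad\deg P_N<m. \tag{16}$$
By Cauchy's formula, (16) converges to the principal part of $G$ at $w$. Hence $P_N$ converges to a polynomial $P$, and $P(w)\ne0$ because $d=m$.

*Step 3: the penalty satisfies $\Pi\ge c\,\delta^2$.* Taking residues in (16) gives
$$|c_j|\ge\frac{|P_N(a_j)|}{(2\delta)^{m-1}}\ge c\,\delta^{1-m},\qquad j\in I. \tag{17}$$
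By (13) and (15), $\phi_N'(z)=\chi_N(z)\prod_{j\in I}(z-a_j)$, where $\chi_N\to\chi$ uniformly near $w$ and $\chi(w)\neq0$.

We may assume that $\delta_j/\delta\to\xi_j$. These limits sum to zero and have maximum modulus one, so they are not all equal. For $j,k\in I$,
$$\frac{\phi_N(a_j)-\phi_N(a_k)}{\delta^{m+1}}\longrightarrow\chi(w)\int_{\xi_k}^{\xi_j}\prod_{i\in I}(x-\xi_i)\,dx .$$
If all these integrals were zero, some primitive of the integrand would vanish at every $\xi_i$. That primitive has degree $m+1$, but it would have at least $m+2$ zeros counted with multiplicity. This is impossible, so $\max_{j\in I}|\phi_N(a_j)|\ge c\,\delta^{m+1}$.

Combining this with (5) and (17) gives
$$\Pi=\sum_{j\in I}|c_j|\,|\phi_N(a_j)|\ge c\,\delta^2. \tag{18}$$

*Step 4: rotating the cluster.* For complex $t$ with $|t-1|\le\frac12$, move the poles in (16) to $a_j(t)=a_0+t\delta_j$. Keep $P_N$ and all other modes fixed. This defines a holomorphic family $\boldsymbol\beta(t)$, with residues
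$$c_j(t)=c_j\,t^{1-m}\frac{P_N(a_j(t))}{P_N(a_j)}=c_j\,t^{1-m}\big(1+O(\delta)\big),\qquad j\in I. \tag{19}$$

Let $H_t=G_{\boldsymbol\beta(t)}-G_N$. Since $\sum_{j\in I}\delta_j=0$, expansion of the denominator gives, uniformly on $|z|=\rho$,
$$H_t(z)=\frac{t^2-1}2\Big(\sum_{j\in I}\delta_j^2\Big)\frac{P_N(z)}{(z-a_0)^{m+2}}+O(\delta^3).$$
Integrating on this circle and using (6), we obtain
$$[H_t,\phi_N]=\omega_N(t^2-1)+O(\delta^3),\qquad\|H_tu\|_N=O(\delta^2), \tag{20}$$
where $\omega_N=O(\delta^2)$ does not depend on $t$.

By (18), we may assume that $-2\omega_N/\Pi$ converges to some $g\in\mathbb C$. Equations (4) and (18)–(20) now yield
$$\frac{V(\boldsymbol\beta(t))-V(\boldsymbol\beta(1))}{\Pi}\longrightarrow W(t):=\operatorname{Re}\big(g(t^2-1)\big)+|t|^{2-2m}-1 .$$
This convergence holds in $C^2$ near $t=1$. To see this, apply Cauchy's estimates to the holomorphic functions $c_j(t)/c_j$, $[H_t,\phi_N]/\Pi$ and $H_tu/\sqrt\Pi$, the last in the norm $\|\cdot\|_N$. The weights $\lambda_N|c_j|^2/\Pi$ of the penalty terms sum to one.

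Thus $t=1$ is a second-order point of $W$. Stationarity forces $g=m-1$. But then
$$W(e^{\mathrm i\vartheta})=(m-1)(\cos2\vartheta-1),$$
whose second derivative at $\vartheta=0$ is $-4(m-1)<0$. This is the required contradiction. ∎

### E. Global convergence, consistency and efficiency

From here on, $F$, $V$, $\boldsymbol\beta^*$ and $\hat{\boldsymbol\beta}_N$ refer to the original data.

**Theorem 4.6 (Global convergence).** Suppose that Assumptions 2.1 and 2.2 hold. Fix any $\mu>0$ and any partition of the modes.

(a) Let $F$ be regular, as it is for almost every system. For all sufficiently large $N$ and almost every complex initial value in $\mathcal D$, every sequence generated by Algorithm 1 converges R-linearly to a relabeling of the global minimizer $\hat{\boldsymbol\beta}_N$.

(b) For every system and almost every $\Gamma$, the same conclusion holds for the two-pass version.

In both cases, the limiting transfer function is real and $\hat{\boldsymbol\beta}_N\to\boldsymbol\beta^*$ as $N\to\infty$. The required sample size does not depend on the initial value, on $\mu$ or on the partition.

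*Proof.* Part (a) follows from Lemmas 3.1, 4.2 and 4.3(a) and Theorem 4.5.

For (b), choose $\Gamma$ such that (3) has order $n$ and is regular. By Lemma 4.3(b), this excludes only a null set. The argument for (a) shows that the limit of the first pass tends, as $N\to\infty$ and after relabeling, to $(c_j^*\Gamma(a_j^*),a_j^*)_{j=1}^n$.

The starting point of the second pass therefore tends to $\boldsymbol\beta^*$, and its cost is $V(\boldsymbol\beta^*)+o(1)$. By Lemma 3.1, the second pass converges to a stationary point of no greater cost. By Lemma 4.2, this point is a relabeling of $\hat{\boldsymbol\beta}_N$ for large $N$. Its Hessian is positive definite, so the convergence is R-linear.

For real data, $V$ is invariant under complex conjugation. The global minimizer is unique up to relabeling, so its transfer function is real. Finally, the sample size enters only through Lemma 4.2 and Theorem 4.5, which do not involve the algorithm. ∎

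Let $\hat{\boldsymbol\theta}_N$ be obtained from $\hat{\boldsymbol\beta}_N$ by inverting (1) and grouping the modes as in the true system. The grouping is a labeling convention, since the data depend only on the sum of the subsystems.

**Corollary 4.1.** Let $u$ and $v$ be independent i.i.d. sequences with zero means, finite eighth moments, and variances $1$ and $\sigma^2>0$. Then $\hat{\boldsymbol\theta}_N\to\boldsymbol\theta^*$ almost surely, and
$$\sqrt N(\hat{\boldsymbol\theta}_N-\boldsymbol\theta^*)\xrightarrow{d}\mathcal N(\mathbf 0,\sigma^2\mathbf M^{-1}),\qquad \mathbf M=\lim_{N\to\infty}\frac1N\sum_{k=1}^N\boldsymbol\varphi_k\boldsymbol\varphi_k^\top ,$$
where $\boldsymbol\varphi_k$ is the gradient of the noise-free output at $\boldsymbol\theta^*$. For Gaussian noise, this covariance is the asymptotic Cramér–Rao bound for models with numerator degrees $n_i-1$.

*Proof.* Consistency follows from Lemma 4.2. The barrier is inactive near $\boldsymbol\beta^*$, so $\nabla_{\boldsymbol\theta}J_N=O(\lambda_N)=o(N^{-1/2})$ at $\hat{\boldsymbol\theta}_N$. On the segment from $\boldsymbol\theta^*$ to $\hat{\boldsymbol\theta}_N$, the Hessian of $J_N$ tends uniformly to $2\mathbf M\succ0$. At $\boldsymbol\theta^*$, the gradient is $-\frac2N\sum_k\boldsymbol\varphi_kv_k$. Taylor's formula and the martingale central limit theorem give the result, as in [17, Chapter 9]. ∎

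**Remark 4.1.** Systems with a subsystem of relative degree above one form a null set, so part (a) need not cover them. Part (b) does. In particular, it covers the system with two second-order subsystems simulated in [1]. The estimator does not exploit known zero numerator coefficients, and efficiency in that smaller class is not claimed.

**Remark 4.2.** Suppose that the input is generated from a signal satisfying Assumption 2.2 by a known rational filter with a stable causal inverse. Applying this inverse to both input and output leaves $F$ unchanged and restores Assumption 2.2, possibly with a smaller $\kappa$. Theorem 4.6 then applies to the prefiltered data.

## V. Failure in real arithmetic

The proof of Theorem 4.5 used complex perturbations in (14) and in the rotation. Without them the conclusion is false.

**Theorem 5.1.** Let $K=n\ge2$, $\mu\ge0$ and $0\le\lambda_N\le1/N$, and let Assumption 2.2 hold. Run Algorithm 1 with one mode per block and with real $c_j$ and $a_j$.

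Among systems made of $K$ first-order subsystems and satisfying Assumption 2.1, there is a nonempty open set with the following property. For each such system, there are a model $\hat G$ of order $n-1$ and a nonempty open set of initial values, both independent of $N$ and of the data. For all large $N$, the iterates converge from each of these initial values to a point with $a_1=a_2$. The limiting transfer function tends to $\hat G\ne F$ as $N\to\infty$.

*Proof. Step 1: the system.* Choose distinct $\alpha_1,\dots,\alpha_n\in(0,1)$, and put
$$F_0=\sum_{j<n}\frac1{z-\alpha_j},\qquad F=F_0-\frac{\epsilon}{z-\alpha_n},$$
with $\epsilon>0$ small. By the implicit function theorem, $\|F-G\|_2^2$ has a nondegenerate local minimizer $\hat G=\hat B/\hat A$ among real models of order $n-1$. Its parameters are within $O(\epsilon)$ of those of $F_0$.

Stationarity gives $\phi=(F-\hat G)^\sharp$ a double zero at each zero of $\hat A$. Its numerator has degree at most $2n-2$, so $\phi=b\hat A^2/(\tilde{\hat A}\tilde A_F)$ for a real constant $b$. The denominator is positive on $(0,1)$, and $\hat A(\alpha_j)=O(\epsilon)$ for $j<n$. Hence
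$$0<\|F-\hat G\|_2^2=[F,\phi]=\sum_{j<n}\phi(\alpha_j)-\epsilon\,\phi(\alpha_n)=b\,\big(-c\,\epsilon+O(\epsilon^2)\big).$$
Thus $b<0$. If $(\hat c,\hat a)$ is the mode of $\hat G$ near $(1,\alpha_1)$, then $\hat c\,\phi''(\hat a)<0$. This inequality, and all conditions used below, persist under small perturbations of $F$.

*Step 2: the cost near a collision.* Let $\boldsymbol\beta^\circ$ represent $\hat G$ with modes 1 and 2 both equal to $(\hat c/2,\hat a)$. Use the coordinates $s=c_1-c_2$ and $\mathbf x$, where $\mathbf x$ contains $c_1+c_2$, $a_1$, $a_2$ and the remaining modes. Near $\boldsymbol\beta^\circ$, write
$$V=U(s,\mathbf x)+\tfrac12\lambda_Ns^2 .$$

At $s=0$, the limiting cost is even in $\eta=(a_1-a_2)/2$. Its Hessian in $\mathbf x$ at $\boldsymbol\beta^\circ$ is therefore block diagonal. One block is the positive definite Hessian of the problem of order $n-1$. The other is $-2\hat c\,\phi''(\hat a)>0$.

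By $C^2$ convergence, $U(s,\cdot)$ is uniformly strongly convex on a fixed product neighborhood $\mathcal U$ of $\boldsymbol\beta^\circ$ for large $N$. The minimizer $\hat{\mathbf x}_N$ of $U(0,\cdot)$ satisfies $(0,\hat{\mathbf x}_N)\to\boldsymbol\beta^\circ$. By symmetry it has $a_1=a_2$, and by stationarity $\phi_{N,G}'(a_1)=0$.

The model at $(s,\hat{\mathbf x}_N)$ does not depend on $s$. Hence $\nabla U(s,\hat{\mathbf x}_N)=0$ for every $s$. Subtract a constant so that $U(s,\hat{\mathbf x}_N)=0$. On $\mathcal U$ we then have
$$0\le U\le C\|\mathbf x-\hat{\mathbf x}_N\|^2,\qquad |\partial_sU|\le C\|\mathbf x-\hat{\mathbf x}_N\|,\qquad\|\nabla_{\mathbf x}V\|\ge c\|\mathbf x-\hat{\mathbf x}_N\|.$$
These bounds imply $\lambda_N|s|\le C\|\nabla V\|$, and therefore
$$\|\nabla V\|^2\ge c\,U,\qquad\|\nabla V\|^2\ge c\,\lambda_NV. \tag{21}$$

*Step 3: exact block updates remain local.* Consider the analogous split representation of $F_0$. On a fixed product of discs around it, the cost is strongly convex in each block, uniformly for small $\epsilon$ and large $N$.

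Choose $\epsilon$, and then $\mathcal U$, small. A sweep started in $\mathcal U$ does not increase $V$, so by (7) it keeps $\|F-G_{\boldsymbol\beta}\|_2$ small. Each update thus changes its submodel by a small amount in $\|\cdot\|_2$. By the argument in Lemma 4.2, applied with order one, the parameters of that submodel remain in the above disc.

Put $\Delta_l=\|\boldsymbol\beta^{l+1}-\boldsymbol\beta^l\|$ and $V_l=V(\boldsymbol\beta^l)$. For $\boldsymbol\beta^l\in\mathcal U$, block strong convexity and the optimality conditions give
$$V_l-V_{l+1}\ge c\Delta_l^2,\qquad c\|\nabla V(\boldsymbol\beta^l)\|\le\Delta_l\le C\|\nabla V(\boldsymbol\beta^l)\|. \tag{22}$$
If also $\boldsymbol\beta^{l+1}\in\mathcal U$ and $\|\nabla V(\boldsymbol\beta^l)\|^2\ge\omega V_l$ for some $\omega>0$, it follows that
$$\Delta_l\le C\omega^{-1/2}\big(\sqrt{V_l}-\sqrt{V_{l+1}}\big). \tag{23}$$

*Step 4: trapping.* Start within a small fixed distance $\delta$ of $\boldsymbol\beta^\circ$. For large $N$, $V_1\le C\delta^2$.

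As long as $U\ge\lambda_Ns^2/2$, the first inequality in (21) allows a constant $\omega$ in (23). The distance traveled in this phase is at most $C\delta$.

If this condition fails, then $\lambda_N>0$, and at the first failure $V_l\le\lambda_Ns^2\le C\lambda_N\delta^2$. From then on, the second inequality in (21) allows $\omega=c\lambda_N$. The remaining distance is again at most $C\delta$.

The upper bound in (22) justifies these estimates inductively: for small $\delta$, an iterate within $C\delta$ of $\boldsymbol\beta^\circ$ has its successor in $\mathcal U$. The sequence therefore has finite length and converges to a stationary point in $\mathcal U$. Such a point has $\mathbf x=\hat{\mathbf x}_N$, which proves the theorem. ∎

**Remark 5.1.** The proof is unchanged if the barrier is replaced by sufficiently large compact parameter sets in $\mathbb R\times(0,1)$. With $\lambda_N=\mu=0$, this is Algorithm 1 of [1]. At the false limit two model denominators coincide, so the matrix $\boldsymbol\Phi$ of [1] is singular. The algorithm is attracted to the set that the genericity argument excludes.

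## VI. Conclusions

For white inputs and systems satisfying Assumption 2.1, a regularized block coordinate descent method over complex poles and residues needs no informed initialization. For large sample sizes it reaches the global minimizer from almost every initial value, in one pass for almost every system and in two passes for every system. False stationary points come from pole collisions, which are strict saddles over the complex numbers and can be attractors over the reals.

The results assume exact block minimization and positive, although arbitrarily small, ridge and proximal weights. They do not bound the required sample size or the number of sweeps before linear convergence begins. Such bounds, and the corresponding analysis for Gauss–Newton or instrumental variable inner iterations, are left open here.
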